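# On the Equilibrium of the Heavy-Tailed Model of SGD in Landscapes with Many Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy-tailed theory of stochastic gradient descent (SGD) models the algorithm by a stochastic differential equation (SDE) driven by $\alpha$-stable noise. For a scalar loss with two valleys, the small-noise equilibrium of this model favors the wider valley. We ask whether this preference survives when there are many valleys. It does not, and the way it fails changes at $\alpha=1$. Consider losses with many small valleys, each having its minimum at its center. For $\alpha\le 1$, the equilibrium converges to a Beta$(\alpha/2,\alpha/2)$ law, however wide and narrow valleys are arranged. For $1<\alpha<2$, every probability law is a possible limit, and almost all the mass can sit in the narrowest valleys. At the critical index we solve the model exactly. For a general smooth loss and every noise level, we give closed formulas for the equilibrium density, the mean exit time from an interval, and the exit law. In the small-noise limit the equilibrium is Kerov's transition measure, known from the representation theory of the symmetric group.

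## 1 Introduction

### 1.1 Context and motivation

Şimşekli et al. (2019) proposed to treat the gradient noise of SGD as $\alpha$-stable. In dimension one their model is

$$\mathrm dw_t=-f'(w_t)\,\mathrm dt+\varepsilon\,\mathrm dL^\alpha_t,\qquad \mathbb E\,e^{i\omega L^\alpha_t}=e^{-t|\omega|^\alpha},\quad 0<\alpha<2. \tag{1}$$

As $\varepsilon\to0$, the process reduces to a Markov chain on the local minima of $f$ (Pavlyukevich, 2007; Imkeller and Pavlyukevich, 2008). Şimşekli et al. solve this chain for two minima $m_1<0<m_2$ separated by a maximum at $0$. The equilibrium weights have ratio $(m_2/|m_1|)^\alpha$, and they infer that wide valleys typically carry more mass.

Two valleys are special. With two states, the weights are determined by the exit times. With three or more, the chain is in general not reversible, and the weight of a valley also depends on how often the rest of the landscape sends the process into it. This leads to our question: *does the equilibrium still favor wide valleys when there are many of them?*

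Later work on this model has sharpened the exit-time estimates, described the spectrum (Burghoff and Pavlyukevich, 2015), and shown that *clipped* dynamics concentrates on the widest minima (Wang, Oh and Rhee, 2022; Wang and Rhee, 2025). These results keep the number of valleys fixed.

One obstacle, noted by Şimşekli et al., is that (1) has no analogue of the Gibbs formula. Even for Cauchy noise, closed forms have been available only for special losses, such as even monomials (Chechkin et al., 2002; Dubkov and Spagnolo, 2007). Only the inverse problem, finding a drift for a prescribed density, has a general solution (Eliazar and Klafter, 2003; Garbaczewski, 2010). Exit problems are solved for zero or constant drift (Kac and Pollard, 1950; Rogozin, 1972). For other wells they are treated asymptotically (Imkeller and Pavlyukevich, 2006) or numerically (Capała et al., 2020).

### 1.2 Proposed framework

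We describe the equilibrium by the balance of probability currents. The limiting chain makes a stable jump and then slides to the bottom of the valley in which it lands. In valleys of width $\ell$, slides of size $\ell$ occur at rate $\ell^{-\alpha}$, so they can produce a drift of order $\ell^{1-\alpha}$. As $\ell\to0$, this drift is negligible for $\alpha<1$ and dominant for $\alpha>1$. At $\alpha=1$, the current balance is a singular integral equation that can be solved exactly.

The critical index is relevant to the source paper, whose estimates for convolutional networks lie between $1.0$ and $1.1$. We take the model (1) as given and do not revisit those measurements.

### 1.3 Contributions

- For $\alpha=1$ and every $\varepsilon>0$, we compute the equilibrium density, the mean exit time and the exit law for a general smooth loss (Theorems 3 and 4). To our knowledge these are the first such formulas.
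- For $\alpha=1$, we identify the equilibrium of the limiting chain with Kerov's transition measure (Theorem 5).
- For every $\alpha\in(0,2)$, we determine all limits of the equilibrium over landscapes with many small centered valleys (Theorem 6).

Several tools are borrowed. The solution of singular integral equations through the argument of an analytic function is Carleman's (see Muskhelishvili, 1953), and we use it in the form of the Markov–Krein transform (Kerov, 1998). The Beta law is the equilibrium of a free Lévy flight between two walls (Denisov et al., 2008). Transport by Lévy noise in a periodic array of *asymmetric* wells is the Lévy ratchet (Dybiec et al., 2008; Pavlyukevich et al., 2010), and correctors are standard in periodic homogenization (Franke, 2007). We show that a ratchet can be built from *centered* valleys, and use it to steer the equilibrium.

Section 2 gives the background. Section 3 treats Cauchy noise, Section 4 treats many valleys, and Section 5 lists open problems. The proofs are in the appendices.

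## 2 Lévy-Driven SDEs and the Markov–Krein Transform

We use two assumptions.

**A1.** The loss $f$ is smooth and $\liminf_{|w|\to\infty}f'(w)/w>0$.

**A2.** The critical points of $f$ are nondegenerate minima $m_i$ and maxima $s_j$, ordered as
$$-\infty=s_0<m_1<s_1<\dots<s_{r-1}<m_r<s_r=\infty .$$

Under A1, the SDE (1) has a unique strong solution and a unique invariant law (Kulik, 2009, Proposition 0.1). We denote this law by $\mu_\varepsilon$.

Under A2, let $S_i=(s_{i-1},s_i)$ be the $i$th valley and $L_i$ its width. Put $\Phi(y)=m_i$ for $y\in S_i$. Up to a constant change of time, the limiting chain in Theorem 2 of Şimşekli et al. (2019) has generator

$$Qg(m)=\int_{\mathbb R}\frac{g(\Phi(y))-g(m)}{|y-m|^{1+\alpha}}\,\mathrm dy. \tag{2}$$

Its rates are $q_{ij}=\int_{S_j}|y-m_i|^{-1-\alpha}\mathrm dy$ for $j\ne i$, and we write $q_i=\sum_{j\neq i}q_{ij}$. The chain is irreducible and depends only on the sequence $(m_i,s_j)$, which we call the *landscape*. Its equilibrium is denoted by $\mu=\sum_ip_i\delta_{m_i}$.

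Let $K(x)=\operatorname{sgn}(x)|x|^{-\alpha}$. For a measure $\lambda$, define the *current*
$$F_\lambda(z)=\int K(z-x)\,\lambda(\mathrm dx).$$

**Lemma 1.** *The equilibrium $\mu$ is the only probability law on $\{m_1,\dots,m_r\}$ with $F_\mu(s_j)=0$ for $1\le j<r$. Conversely, given the minima and positive weights $p_i$ summing to one, exactly one choice of maxima makes $\sum_i p_i\delta_{m_i}$ the equilibrium.*

Pavlyukevich (2007) already remarked that the maxima can be recovered from the weights.

Call a measurable $\xi:\mathbb R\to[0,1]$ *admissible* if $|\xi(y)-\mathbf 1_{y>0}|\le C/(1+|y|)$ for some $C$. For $\operatorname{Im}z>0$ set

$$G_\xi(z)=\frac1z\exp\int_{\mathbb R}\frac{\xi(y)-\mathbf 1_{y>0}}{y-z}\,\mathrm dy .$$

We write $Hh(x)=\frac1\pi\,\mathrm{p.v.}\!\int h(y)(x-y)^{-1}\mathrm dy$ for the Hilbert transform, and use the same notation for measures. The next lemma collects classical facts (Kerov, 1998), which we prove for completeness.

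**Lemma 2.** *Let $\xi$ be admissible.*

(i) *There is a unique probability law $\mathrm M(\xi)$ with $G_\xi(z)=\int(z-y)^{-1}\mathrm M(\xi)(\mathrm dy)$. If $\xi_n\to\xi$ weak-$*$ with a common constant $C$, then $\mathrm M(\xi_n)\to\mathrm M(\xi)$ weakly.*

(ii) *On an open interval where $\xi$ is smooth and $0<\xi<1$, the law $\mathrm M(\xi)$ has the smooth density*
$$\rho(x)=\frac{\sin\pi\xi(x)}{\pi}\exp\int_0^\infty\frac{\xi(x+t)-\xi(x-t)-\mathbf 1_{t>1}}{t}\,\mathrm dt,$$
*and $H\mathrm M(\xi)=-\cot(\pi\xi)\,\rho$ on that interval.*

(iii) *If $\xi=0$ on $(-\infty,a)$ and $\xi=1$ on $(b,\infty)$, then $\mathrm M(\xi)$ is supported on $[a,b]$. Its mean is $b-\int_a^b\xi$ and its variance is $\iint_{a<x<y<b}\xi(x)(1-\xi(y))\,\mathrm dx\,\mathrm dy$.*

## 3 Equilibrium and First Exit Time Analysis under Cauchy Noise

Throughout this section $\alpha=1$. The loss enters all formulas through one bounded function,

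$$\theta(x)=\frac12+\frac1\pi\arctan\frac{f'(x)}{\varepsilon}\in(0,1), \tag{3}$$

which is a smoothed indicator of the set where $f$ increases.

### 3.1 The continuous-time process

**Theorem 3.** *Assume A1. For every $\varepsilon>0$ we have $\mu_\varepsilon=\mathrm M(\theta)$. Thus the equilibrium density is*

$$\rho_\varepsilon(x)=\frac{\varepsilon}{\pi\sqrt{\varepsilon^2+f'(x)^2}}\;\exp\int_0^\infty\frac{\theta(x+t)-\theta(x-t)-\mathbf 1_{t>1}}{t}\,\mathrm dt. \tag{4}$$

*If $f'$ is a polynomial with leading coefficient $\kappa$, then*

$$\rho_\varepsilon(x)=\frac{\varepsilon}{\pi\kappa}\prod_{\zeta}\frac1{|x-\zeta|^2}, \tag{5}$$

*where $\zeta$ runs over the roots of $f'(\zeta)=i\varepsilon$ in the upper half-plane, counted with multiplicity.*

Unlike the Gibbs formula, (4) contains no unknown normalizing constant. For $f(x)=x^4/4$ and $\varepsilon=1$, formula (5) gives the known density $1/(\pi(x^4-x^2+1))$.

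We now fix an interval $(a,b)$ and let $\tau=\inf\{t\ge 0:w_t\notin(a,b)\}$. Let $\theta^*$ equal $1-\theta$ on $[a,b]$, $0$ to the left of $a$, and $1$ to the right of $b$. Put

$$\nu=\mathrm M(\theta^*),\qquad c=a+\int_a^b\theta,\qquad G(z)=\int\frac{\nu(\mathrm dy)}{z-y}.$$

The density of $\nu$ is given by Lemma 2(ii), and $c$ is the mean of $\nu$.

**Theorem 4.** *Let $f$ be smooth and $\varepsilon>0$. For $x\in(a,b)$ and $z>b$,*

$$\mathbb E_x\tau=\frac\pi\varepsilon\int_a^x(c-y)\,\nu(\mathrm dy),\qquad \mathbb P_x(w_\tau\ge b)=\nu([a,x]),$$

$$\mathbb P_x(w_\tau>z)=\int_a^x\Big(1-\frac1{(z-y)G(z)}\Big)\nu(\mathrm dy).$$

*Moreover,*

$$\int_a^b\mathbb E_x\tau\,\mathrm dx=\frac\pi\varepsilon\iint_{a<x<y<b}\big(1-\theta(x)\big)\,\theta(y)\,\mathrm dx\,\mathrm dy. \tag{6}$$

The law of exits to the left follows by reflection. No assumption is made on the number or type of critical points in $(a,b)$.

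**Exit time versus width and depth.** Identity (6) is an exact form of the principle that width matters more than depth. The integrated exit time measures the pairs $x<y$ such that the loss descends at $x$ and ascends at $y$. The size of the slope matters only through the saturating function (3). For a single well with minimum $m$, the double integral tends to $(m-a)(b-m)$ as $\varepsilon\to0$. For constant $f$ on $(-1,1)$, the law $\nu$ is the arcsine law, and we recover $\mathbb E_x\tau=\sqrt{1-x^2}/\varepsilon$.

### 3.2 Relating the process to its metastable limit

**Theorem 5.** *Assume A1 and A2. Then $\mu=\mathrm M(\mathbf 1_{f'>0})$, the laws $\mu_\varepsilon$ converge weakly to $\mu$ as $\varepsilon\to0$, and*

$$p_i=\frac{\prod_{j=1}^{r-1}(m_i-s_j)}{\prod_{k\ne i}(m_i-m_k)}. \tag{7}$$

*If every bounded valley is centered, meaning $m_k=(s_{k-1}+s_k)/2$, then for $1<i<r$,*

$$p_i=\frac{L_i}2\,\frac{\sqrt{(m_i-s_1)(s_{r-1}-m_i)}}{(m_i-m_1)(m_r-m_i)}\prod_{k\ne1,i,r}\sqrt{1-\frac{L_k^2}{4(m_k-m_i)^2}}\;\le\;\frac{L_i}{2\sqrt{(m_i-m_1)(m_r-m_i)}}. \tag{8}$$

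Formula (7) is the transition measure of Kerov (1993). If the landscape is the profile of a Young diagram $\Lambda$ with $n$ boxes, his theorem gives $p_i=\dim(\Lambda+\square_i)/((n+1)\dim\Lambda)$. Here $\square_i$ is the box added at $m_i$, and $\dim$ counts standard tableaux.

**Equilibrium weight versus width.** The product in (8) shows a local preference: a valley loses weight when it lies next to a much wider one. The inequality limits that preference. Away from the ends, no valley receives more than a constant times its share of the total length. Gradient flow from a uniformly random starting point already gives each valley that share.

## 4 Metastability Analysis with Many Valleys

By Lemma 1, any weights can be produced by moving the maxima toward or away from the minima. To isolate the effect of width, we consider centered valleys.

A *centered landscape of mesh $\ell$* is given by a partition of $[0,1]$ into intervals of length at most $\ell$, which we call cells. The minima are the midpoints of the cells, and the maxima are the interior division points. The two outer valleys extend to $\pm\infty$. Depths do not enter (2), so they may all be equal.

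Let $\mathcal P_\alpha$ be the set of weak limits of the equilibria $\mu$ along sequences of centered landscapes whose mesh tends to $0$. Our main result determines this set.

**Theorem 6.**

(i) *For $0<\alpha\le1$, the set $\mathcal P_\alpha$ consists of the single law $\mathrm{Beta}(\alpha/2,\alpha/2)$.*

(ii) *For $1<\alpha<2$, the set $\mathcal P_\alpha$ consists of all probability laws on $[0,1]$. Moreover, for every $\eta\in(0,1)$ there are a centered landscape and an interval $I$ of length $\eta$ such that $\mu(I)\ge1-\eta$, while every cell inside $I$ is at most $\eta$ times as wide as every cell outside $I$.*

For example, suppose that the valleys in $[0,\frac12]$ are a million times narrower than those in $[\frac12,1]$. For $\alpha\le1$, each half receives mass $\frac12$ in the limit. The two parts of the theorem follow from more precise results, which we state next.

### 4.1 Tail-index at most one

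For a general landscape, put

$$d_j=\sup\{|y-m_j|:y\in S_j\cap[m_1,m_r]\},\qquad e_j=\operatorname{dist}(m_j,\partial S_j),\qquad \Delta=\max_j d_je_j^{-\alpha}.$$

For $\alpha<1$ and compactly supported probability laws $\lambda,\lambda'$, write $\sigma=\lambda-\lambda'$ and consider the energy distance

$$\mathcal E(\lambda,\lambda')=-\iint|x-y|^{1-\alpha}\sigma(\mathrm dx)\sigma(\mathrm dy)=c_\alpha\int_{\mathbb R}\frac{|\hat\sigma(t)|^2}{|t|^{2-\alpha}}\,\mathrm dt,\qquad c_\alpha>0 .$$

On a fixed compact set, convergence in $\mathcal E$ implies weak convergence.

**Theorem 7.** *Let $0<\alpha<1$, and let $\beta$ be the law $\mathrm{Beta}(\alpha/2,\alpha/2)$ transported affinely to $[m_1,m_r]$. Then every landscape satisfies $\mathcal E(\mu,\beta)\le2\Delta$.*

A centered landscape has $\Delta\le(\ell/2)^{1-\alpha}$, however unequal its widths are. The bound also covers valleys that are moderately off-center.

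For $\alpha=1$, Theorem 5 and Lemma 2(i) show that the limit depends only on the local fraction of length on which $f$ increases. For centered valleys this fraction is $\frac12$, whatever the widths.

### 4.2 Tail-index greater than one

A *pattern* is a $1$-periodic, doubly infinite landscape. For $\alpha>1$, formula (2) makes sense on a pattern for functions of linear growth. We call a pattern a *ratchet with velocity $v\ne0$* if there is a periodic function $\chi$ on its minima such that

$$Q(\mathrm{id}+\chi)\equiv v. \tag{9}$$

Reflecting a ratchet reverses its velocity.

**Lemma 8.** *Let $1<\alpha<2$. For all small $\delta>0$, the pattern of centered valleys with successive widths $\delta,\,2\delta,\,1-3\delta$ is a ratchet.*

The proof shows that a certain determinant is nonzero. This determinant is analytic in the widths, so almost every centered pattern with three valleys per period is a ratchet.

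Now fix a target law $\lambda=\sum_{i=1}^k\lambda_i\delta_{x_i}$ with $0<x_1<\dots<x_k<1$ and all $\lambda_i>0$. Let $y_j$ be the zero of $F_\lambda$ in $(x_j,x_{j+1})$, and put $y_0=0$ and $y_k=1$. Cut $[0,1]$ at the points $x_i$, at the points $y_j$, and at any finite set of further points. Fill each piece with a whole number of scaled periods of the ratchet of Lemma 8, starting at a maximum. Orient the ratchet so that its velocity is positive on $(y_{i-1},x_i)$ and negative on $(x_i,y_i)$. The result is a centered landscape.

**Theorem 9.** *Let $1<\alpha<2$. If the number of periods in every piece tends to infinity, at arbitrary and possibly different rates, then $\mu\to\lambda$ weakly.*

**Equilibrium versus the order of the valleys.** The limit is determined by the order in which the three widths appear in each piece. The scale of the valleys in that piece plays no role. We may therefore place the narrowest valleys exactly where the mass accumulates.

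## 5 Conclusion and Open Problems

In the scalar Lévy model of SGD, the preference for the wider of two valleys does not extend to a preference for regions of wide valleys. For $\alpha\le1$, the limiting equilibrium of a fine centered landscape ignores the widths. For $\alpha>1$, their order can send the mass anywhere. At $\alpha=1$, the model is exactly solvable at every noise level.

The following questions remain open.

- For $\alpha>1$ and independent random widths, the law of the landscape has no preferred direction. We do not know the limit in this case. The renormalization analysis of Fogedby (1994) suggests a second transition at $\alpha=3/2$.
- Section 4 concerns the limiting chain, so the noise vanishes before the number of valleys grows. For $\alpha\ne1$, the joint limit is not covered.
- Like the metastability theorem we start from, our results are one-dimensional. They extend to separable losses by taking products, but general losses on $\mathbb R^d$ need new arguments.

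## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Set $q_{ii}=-q_i$ and $K(\pm\infty)=0$. Direct integration gives
$$\alpha q_{ij}=K(s_{j-1}-m_i)-K(s_j-m_i)$$
for all $i,j$, including $j=i$. Hence $\alpha\sum_ip_iq_{ij}=F_\mu(s_{j-1})-F_\mu(s_j)$. Since $F_\mu(\pm\infty)=0$, stationarity is equivalent to $F_\mu(s_j)=0$ for all $j$. Uniqueness follows from irreducibility.

For the converse, $F_\mu$ decreases strictly from $+\infty$ to $-\infty$ on each interval $(m_j,m_{j+1})$, so it has exactly one zero there. ∎

**Proof of Lemma 2.** (i) Since $\arg z=\int_{-\infty}^0\operatorname{Im}z\,|y-z|^{-2}\mathrm dy$, we have

$$\arg G_\xi(z)=-\int_{\mathbb R}\frac{\operatorname{Im}z}{|y-z|^2}\,(1-\xi(y))\,\mathrm dy\in(-\pi,0). \tag{10}$$

Also $itG_\xi(it)\to1$ as $t\to\infty$, by dominated convergence. By Nevanlinna's theorem, these two properties characterize the Cauchy transforms of probability laws. Under the stated convergence, $G_{\xi_n}\to G_\xi$ pointwise, and this implies weak convergence of the laws.

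(ii) For every real $x$, the definition can be rewritten as

$$G_\xi(z)=\frac1{z-x}\exp\int\frac{\xi(y)-\mathbf 1_{y>x}}{y-z}\,\mathrm dy. \tag{11}$$

Taking $z=x+i\delta$ gives

$$\log|G_\xi(x+i\delta)|=\int_0^\infty\frac{t\,[\xi(x+t)-\xi(x-t)-\mathbf 1_{t>1}]}{t^2+\delta^2}\,\mathrm dt-\tfrac12\log(1+\delta^2). \tag{12}$$

Where $\xi$ is smooth, (10) and (12) converge locally uniformly as $\delta\downarrow0$. The limit of (10) is $-\pi(1-\xi(x))$. The limit of (12) is smooth in $x$, as one sees by splitting $\xi$ into a smooth compactly supported part and a part that vanishes near $x$. Stieltjes inversion gives the density $\rho=-\pi^{-1}\operatorname{Im}G_\xi(\cdot+i0)$, which is the stated formula. The Plemelj formula gives $H\mathrm M(\xi)=\pi^{-1}\operatorname{Re}G_\xi(\cdot+i0)=-\cot(\pi\xi)\rho$.

(iii) By (11),
$$G_\xi(z)=\frac1{z-b}\exp\int_a^b\frac{\xi(y)}{y-z}\,\mathrm dy .$$
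This function is analytic and real on $\mathbb R\setminus[a,b]$, which gives the support. Expanding in powers of $(z-b)^{-1}$ gives the mean $b-\int_a^b\xi$ and the variance $\int_a^b(b-x)\xi(x)\,\mathrm dx-\frac12(\int_a^b\xi)^2$. The latter equals the stated double integral. ∎

## Appendix B. Proofs of Theorems 3, 4 and 5

For $\alpha=1$, the generator of (1) is

$$\mathcal Ag(x)=-f'(x)g'(x)+\frac\varepsilon\pi\,\mathrm{p.v.}\!\int\frac{g(y)-g(x)}{(y-x)^2}\,\mathrm dy=-f'(x)g'(x)-\varepsilon Hg'(x). \tag{13}$$

The second form follows by integration by parts whenever $g$ is absolutely continuous, $g'\in L^1$, and $g$ is $C^2$ near $x$. From (3),
$$\cot\pi\theta=-\frac{f'}\varepsilon,\qquad \sin\pi\theta=\frac{\varepsilon}{\sqrt{\varepsilon^2+f'^2}} .$$

**Proof of Theorem 3.** By A1, $\theta$ is admissible. By Lemma 2(ii), $\mathrm M(\theta)$ has the density $\rho$ given in (4), and $\varepsilon H\rho=f'\rho$.

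Let $g\in C_c^\infty$. Then $\int(Hg')\rho=-\int g'H\rho$. To see this, apply Fubini's theorem to the kernel $(x-y)/((x-y)^2+\delta^2)$ and let $\delta\downarrow0$, using the locally uniform convergence from Appendix A. Therefore

$$\int\mathcal Ag\;\rho=\int g'\,(-f'\rho+\varepsilon H\rho)=0 .$$

The operator $\mathcal A$ maps the dense subalgebra $C_c^\infty$ of $C_0(\mathbb R)$ into $C_0(\mathbb R)$ and satisfies the positive maximum principle. For such an operator, Echeverría's theorem states that the last identity yields a stationary solution of the martingale problem with marginal $\rho$ (Ethier and Kurtz, 1986, Theorem 4.9.17). Solutions of this martingale problem are weak solutions of (1) (Kurtz, 2011), and (1) is well posed. Hence $\rho$ is invariant, and uniqueness gives $\mu_\varepsilon=\mathrm M(\theta)$.

Now let $f'$ be a polynomial. As $x$ runs through $\mathbb R$, the argument of $f'(x)-i\varepsilon$ equals $-\pi(1-\theta(x))$ and goes from $-\pi$ to $0$. So $f'-i\varepsilon$ has exactly one more root in the upper half-plane than in the lower one. Denote the upper roots by $\zeta$ and the lower roots by $\zeta'$, and set

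$$R(z)=\frac{\prod(z-\zeta')}{\prod(z-\bar\zeta)},\qquad\text{so that}\qquad R(x)=\frac{f'(x)-i\varepsilon}{\kappa\prod|x-\zeta|^2}\quad\text{for real }x .$$

The function $R$ has no zeros or poles in the closed upper half-plane, and $zR(z)\to1$ at infinity. Its argument is a bounded harmonic function with the same boundary values as (10). Hence $R/G_\theta$ is a positive constant, and the behavior at infinity shows that $R=G_\theta$. Taking $-\pi^{-1}\operatorname{Im}R(x)$ gives (5). ∎

**Proof of Theorem 4.** On $[a,b]$ we have $1-\gamma\le\theta^*\le\gamma$ for some $\gamma<1$. By (12), $|G(x+i\delta)|=O(\delta^{-\gamma})$ at $x=a$ and at $x=b$. So $\nu$ has no atom at either endpoint. By Lemma 2, $\nu$ has a density $\rho$ that is smooth on $(a,b)$ and satisfies

$$f'\rho+\varepsilon H\rho=0\quad\text{on }(a,b). \tag{14}$$

Define three functions on $\mathbb R$:

$$h(x)=\int_{-\infty}^x\rho,\qquad u(x)=\int_{-\infty}^x(c-y)\rho(y)\,\mathrm dy,\qquad u_z(x)=\frac1{G(z)}\int_{-\infty}^x\frac{\rho(y)}{z-y}\,\mathrm dy .$$

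They are bounded, continuous, and smooth on $(a,b)$. All three vanish on $(-\infty,a]$. On $[b,\infty)$ we have $h=u_z=1$, and $u=0$ because $c$ is the mean of $\nu$.

For $x\in(a,b)$, partial fractions give

$$H\big[(c-\cdot)\rho\big](x)=(c-x)H\rho(x)+\frac1\pi,\qquad H\Big[\frac{\rho}{z-\cdot}\Big](x)=\frac{H\rho(x)-G(z)/\pi}{z-x}.$$

Together with (13) and (14), these show that on $(a,b)$,

$$\mathcal Ah=0,\qquad \mathcal Au=-\frac\varepsilon\pi,\qquad \mathcal Au_z(x)=\frac{\varepsilon}{\pi(z-x)} .$$

Apply Dynkin's formula up to the exit time $\tau_n$ from $(a+1/n,\,b-1/n)$. The formula for $u$ shows that $\sup_n\mathbb E_x\tau_n<\infty$. By quasi-left-continuity, $\tau_n\uparrow\tau$ and $w_{\tau_n}\to w_\tau$ almost surely. Passing to the limit gives

$$\mathbb E_x\tau=\frac\pi\varepsilon u(x),\qquad \mathbb P_x(w_\tau\ge b)=h(x),\qquad \mathbb E_x\int_0^\tau\frac{\varepsilon\,\mathrm dt}{\pi(z-w_t)}=h(x)-u_z(x).$$

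The process jumps from $y$ into $(z,\infty)$ at rate $\varepsilon/(\pi(z-y))$. By the compensation formula, the last expectation therefore equals $\mathbb P_x(w_\tau>z)$.

Finally, $\int_a^bu=\int(c-y)(b-y)\,\nu(\mathrm dy)$, which is the variance of $\nu$. Lemma 2(iii) now gives (6). ∎

**Proof of Theorem 5.** Let $\xi=\mathbf 1_{f'>0}$. This function equals $1$ exactly on the intervals $(m_i,s_i)$. Hence (11) gives
$$G_\xi(z)=\frac{\prod_{j=1}^{r-1}(z-s_j)}{\prod_{i=1}^r(z-m_i)} .$$
So $\mathrm M(\xi)$ is supported on the minima, and its weights are the residues (7). For $\alpha=1$ its current is $G_\xi$, which vanishes at every $s_j$. Lemma 1 gives $\mu=\mathrm M(\xi)$.

As $\varepsilon\to0$, we have $\theta\to\xi$ almost everywhere, with a common admissibility constant. Lemma 2(i) gives $\mu_\varepsilon\to\mu$.

For (8), write

$$\prod_{j=1}^{r-1}(m_i-s_j)^2=(m_i-s_1)(s_{r-1}-m_i)\prod_{k=2}^{r-1}|m_i-s_{k-1}|\,|m_i-s_k| .$$

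For centered valleys, the $k$th factor equals $L_i^2/4$ if $k=i$, and $(m_i-m_k)^2-L_k^2/4$ otherwise. Substituting into (7) gives the identity in (8). The inequality follows from $m_1<s_1$ and $s_{r-1}<m_r$. ∎

## Appendix C. Proof of Theorem 7

Let $U(z)=\int|z-x|^{1-\alpha}\mu(\mathrm dx)$. Fix $m_1\le z_1<z_2\le m_r$ and put $g(y)=\min(\max(y,z_1),z_2)$. Integration by parts gives

$$\mathcal Lg(x):=\int\frac{g(y)-g(x)}{|y-x|^{1+\alpha}}\,\mathrm dy=\frac1\alpha\int_{z_1}^{z_2}K(z-x)\,\mathrm dz=\frac{|z_2-x|^{1-\alpha}-|z_1-x|^{1-\alpha}}{\alpha(1-\alpha)} .$$

The function $g$ is $1$-Lipschitz and is constant on each side of $[m_1,m_r]$. Comparing with (2) valley by valley, we get

$$|\mathcal Lg(m_i)-Qg(m_i)|\le\sum_{j\ne i}q_{ij}d_j+\frac{2d_i^{1-\alpha}}{1-\alpha}.$$

The sum on the right can be large when a narrow valley is next to a wide one, but its average is small. Stationarity gives $\sum_{i\ne j}p_iq_{ij}=p_jq_j$ and $\int Qg\,\mathrm d\mu=0$. Also $q_j\le2e_j^{-\alpha}/\alpha$, and $d_j^{1-\alpha}\le\Delta$ because $e_j\le d_j$. Therefore

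$$\frac{|U(z_2)-U(z_1)|}{\alpha(1-\alpha)}=\Big|\int\mathcal Lg\,\mathrm d\mu\Big|\le\sum_jp_jq_jd_j+\frac{2\Delta}{1-\alpha}\le\frac{2\Delta}{\alpha(1-\alpha)} .$$

So $U$ oscillates by at most $2\Delta$ on $[m_1,m_r]$.

The potential $z\mapsto\int|z-x|^{1-\alpha}\beta(\mathrm dx)$ is constant on the same interval (Pólya and Szegő, 1931). Since $\mu-\beta$ has total mass zero,
$$\mathcal E(\mu,\beta)=\int U\,\mathrm d\beta-\int U\,\mathrm d\mu\le2\Delta. \qquad ∎$$

## Appendix D. Proofs of Lemma 8 and Theorem 9

**Proof of Lemma 8.** Index one period of the pattern as

$$m_0=\frac{3\delta-1}2,\quad s_0=0,\quad m_1=\frac\delta2,\quad s_1=\delta,\quad m_2=2\delta,\quad s_2=3\delta .$$

Let $\tilde K(x)=\sum_{n\in\mathbb Z}K(x+n)$, which converges absolutely because $\alpha>1$. Suppose that $u$ is a function on the minima whose increments $D_j=u(m_{j+1})-u(m_j)$ have period three. Summation by parts in (2) gives

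$$\alpha\,Qu(m_i)=\sum_{j=0}^2A_{ij}D_j,\qquad A_{ij}=\tilde K(s_j-m_i),\quad 0\le i,j\le2 .$$

Suppose first that $A$ is invertible. Then some such $u$ satisfies $Qu\equiv1$. Its increment over one period, $D=D_0+D_1+D_2$, is nonzero. Otherwise $u$ would be periodic, and $Qu\le0$ would hold at its maximum. Thus $u/D=\mathrm{id}+\chi$ with $\chi$ periodic, and (9) holds with $v=1/D$.

It remains to show that $\det A\ne0$ for small $\delta$. The function $\tilde K$ is odd and periodic, so $\tilde K(\frac12)=0$. Also $\tilde K'(\frac12)<0$, and $\tilde K-K$ is bounded near $0$. The arguments $s_j-m_i$ in the three rows are

$$\tfrac12+\big(-\tfrac32,-\tfrac12,\tfrac32\big)\delta,\qquad \big(-\tfrac12,\tfrac12,\tfrac52\big)\delta,\qquad(-2,-1,1)\,\delta .$$

Divide the rows by $\frac32\delta\tilde K'(\frac12)$, $(\delta/2)^{-\alpha}$ and $\delta^{-\alpha}$, respectively. As $\delta\to0$, the determinant of the resulting matrix tends to

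$$\det\begin{pmatrix}-1&-\frac13&1\\-1&1&5^{-\alpha}\\-2^{-\alpha}&-1&1\end{pmatrix}=2^{-\alpha}-5^{-\alpha}-\frac{1-10^{-\alpha}}3 .$$

This expression vanishes at $\alpha=1$. It is strictly decreasing for $\alpha\ge1$, because $(5/2)^\alpha\ge5/2>\log_25$ implies $5^{-\alpha}\log5<2^{-\alpha}\log2$. Hence it is nonzero for $\alpha>1$. ∎

**Proof of Theorem 9.** Let $Q_n$, $\Phi_n$ and $\mu_n$ belong to the $n$th landscape. By compactness, we may assume that $\mu_n\to\mu_\infty$ weakly, and we must show that $\mu_\infty=\lambda$.

*Step 1: the generator on one piece.* Let $J$ be an open piece, filled with a ratchet of velocity $v$ at scale $h=h_n\to0$. Extend this scaled pattern periodically to $\mathbb R$. Let $\Psi$ be its map to the minima, and regard $\chi$ as a function on those minima. By (9) and scaling, $V(m)=m+h\chi(m)$ satisfies

$$\int\frac{V(\Psi(y))-V(m)}{|y-m|^{1+\alpha}}\,\mathrm dy=h^{1-\alpha}v. \tag{15}$$

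Let $g$ be nondecreasing with $g'\in C_c^\infty(J)$. Put

$$g_n(m)=g(m)+h\chi(m)g'(m),\qquad \mathcal Lg(x)=\int\frac{g(y)-g(x)-g'(x)(y-x)}{|y-x|^{1+\alpha}}\,\mathrm dy .$$

The corrector term is taken to be zero wherever $g'=0$. The function $\mathcal Lg$ is bounded and continuous. We claim that, uniformly over the minima $m$ of the $n$th landscape,

$$Q_ng_n(m)=h^{1-\alpha}v\,g'(m)+\mathcal Lg(m)+O(h^{2-\alpha}). \tag{16}$$

Choose a compact interval $J'\subset J$ whose interior contains $\operatorname{supp}g'$. For large $n$, the maps $\Phi_n$ and $\Psi$ agree on $J'$. Both maps are monotone, and $g$ is constant on each side of $\operatorname{supp}g'$. Hence $g_n\circ\Phi_n=g_n\circ\Psi$ on all of $\mathbb R$.

Suppose that $m\notin J'$. The difference $g_n\circ\Psi-g$ is $O(h)$, and it is supported at a distance from $m$ that is bounded below. So (16) holds with error $O(h)$.

Suppose that $m\in J'$. Put $T(y)=g(y)-g(m)-g'(m)(y-m)$. Then $|T'(y)|\le C\min(|y-m|,1)$. With $m'=\Psi(y)$,

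$$g_n(m')-g_n(m)=g'(m)\big(V(m')-V(m)\big)+\big[T(m')+h\chi(m')T'(m')\big].$$

By (15), the first term contributes $h^{1-\alpha}v\,g'(m)$ to $Q_ng_n(m)$. We compare the bracket with $T(y)$ in two cases.

- If $y$ lies in the valley of $m$, the bracket is zero, while $|T(y)|\le C|y-m|^2$ and $|y-m|\le h$.
- Otherwise, $|y-m|\ge\delta h/2$ and $|m'-y|\le h$. So the bracket differs from $T(y)$ by at most $Ch\min(|y-m|,1)$.

Integrated against $|y-m|^{-1-\alpha}$, both errors are $O(h^{2-\alpha})$. This proves (16).

*Step 2: the sign of the limiting current.* Integrating (16) against $\mu_n$ gives

$$h^{1-\alpha}v\int g'\,\mathrm d\mu_n=-\int\mathcal Lg\,\mathrm d\mu_n+O(h^{2-\alpha}).$$

The right side is bounded and $h^{1-\alpha}\to\infty$. Hence $\int g'\,\mathrm d\mu_\infty=0$, and since $g$ is arbitrary, $\mu_\infty(J)=0$.

The left side has the sign of $v$, so $v\int\mathcal Lg\,\mathrm d\mu_\infty\le0$. For $x\notin J$, integration by parts gives $\mathcal Lg(x)=\alpha^{-1}\int g'(z)K(z-x)\,\mathrm dz$. Thus $v\int g'F_{\mu_\infty}\le0$ for every such $g$. As $F_{\mu_\infty}$ is continuous on $J$,

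$$v\,F_{\mu_\infty}\le0\quad\text{on }J. \tag{17}$$

*Step 3: identification of the limit.* By Step 2, $\mu_\infty$ is supported on the finitely many endpoints of the pieces. At an atom of $\mu_\infty$, the current tends to $+\infty$ from the right and to $-\infty$ from the left.

Every endpoint other than the $x_i$ has a piece with $v>0$ on its right or a piece with $v<0$ on its left. By (17), such an endpoint cannot be an atom. So $\mu_\infty$ is supported on $\{x_1,\dots,x_k\}$.

For $1\le j<k$, the current is therefore continuous at $y_j$. By (17), it is nonnegative just to the left of $y_j$ and nonpositive just to the right. Hence $F_{\mu_\infty}(y_j)=0$. Lemma 1, applied to the landscape with minima $x_i$ and maxima $y_j$, gives $\mu_\infty=\lambda$. ∎

## Appendix E. Proof of Theorem 6

(i) For $\alpha<1$, apply Theorem 7. We have $\Delta\le(\ell/2)^{1-\alpha}\to0$, $m_1\to0$ and $m_r\to1$.

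For $\alpha=1$, we have $\mu=\mathrm M(\xi)$, where $\xi$ is $0$ to the left of $0$, is $1$ to the right of $1$, and is the indicator of the right half of each cell on $[0,1]$. As the mesh tends to $0$, the function $\xi$ converges weak-$*$ to $\frac12$ on $[0,1]$. By Lemma 2(i) and (11), $\mu$ converges to the law with Cauchy transform $(z(z-1))^{-1/2}$. This is $\mathrm{Beta}(\frac12,\frac12)$.

(ii) By Theorem 9, $\mathcal P_\alpha$ contains every finitely supported law on $(0,1)$. These laws are weakly dense among the probability laws on $[0,1]$, and $\mathcal P_\alpha$ is closed by a diagonal argument.

For the last assertion, take $\lambda=\delta_{1/2}$ and $I=(\frac{1-\eta}2,\frac{1+\eta}2)$, and use the endpoints of $I$ as additional cuts. Place $N$ periods in each of the two outer pieces and $N^2$ periods in each of the two inner pieces. Cells inside $I$ have width at most $\eta/(2N^2)$, and cells outside $I$ have width at least $\delta(1-\eta)/(2N)$. By Theorem 9, $\mu(I)\to1$. Any sufficiently large $N$ gives the claim. ∎

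## References

- T. Burghoff and I. Pavlyukevich. Spectral analysis of a discrete metastable system driven by Lévy flights. arXiv:1501.03264, 2015.
- K. Capała, A. Padash, A. V. Chechkin, B. Shokri, R. Metzler and B. Dybiec. Lévy noise-driven escape from arctangent potential wells. *Chaos* 30, 123103, 2020.
- A. Chechkin, V. Gonchar, J. Klafter, R. Metzler and L. Tanatarov. Stationary states of non-linear oscillators driven by Lévy noise. *Chemical Physics* 284, 2002.
- S. I. Denisov, W. Horsthemke and P. Hänggi. Steady-state Lévy flights in a confined domain. arXiv:0804.1301, 2008.
- A. Dubkov and B. Spagnolo. Langevin approach to Lévy flights in fixed potentials: exact results for stationary probability distributions. *Acta Physica Polonica B* 38, 2007.
- B. Dybiec, E. Gudowska-Nowak and I. M. Sokolov. Transport in a Lévy ratchet: group velocity and distribution spread. arXiv:0804.3555, 2008.
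- I. Eliazar and J. Klafter. Lévy-driven Langevin systems: targeted stochasticity. *Journal of Statistical Physics* 111, 2003.
- S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
- H. C. Fogedby. Lévy flights in random environments. *Physical Review Letters* 73, 1994.
- B. Franke. A functional non-central limit theorem for jump-diffusions with periodic coefficients driven by stable Lévy-noise. *Journal of Theoretical Probability* 20, 2007.
- P. Garbaczewski. Cauchy flights in confining potentials. *Physica A* 389, 2010.
- P. Imkeller and I. Pavlyukevich. First exit times of SDEs driven by stable Lévy processes. *Stochastic Processes and their Applications* 116, 2006.
- P. Imkeller and I. Pavlyukevich. Metastable behaviour of small noise Lévy-driven diffusions. *ESAIM: Probability and Statistics* 12, 2008.
- M. Kac and H. Pollard. The distribution of the maximum of partial sums of independent random variables. *Canadian Journal of Mathematics* 2, 1950.
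- S. Kerov. Transition probabilities for continual Young diagrams and the Markov moment problem. *Functional Analysis and Its Applications* 27, 1993.
- S. Kerov. Interlacing measures. In *Kirillov's Seminar on Representation Theory*, AMS, 1998.
- A. M. Kulik. Exponential ergodicity of the solutions to SDE's with a jump noise. *Stochastic Processes and their Applications* 119, 2009.
- T. G. Kurtz. Equivalence of stochastic equations and martingale problems. In *Stochastic Analysis 2010*, Springer, 2011.
- N. I. Muskhelishvili. *Singular Integral Equations*. Noordhoff, 1953.
- I. Pavlyukevich. Cooling down Lévy flights. *Journal of Physics A* 40, 2007.
- I. Pavlyukevich, B. Dybiec, A. V. Chechkin and I. M. Sokolov. Lévy ratchet in a weak noise limit: theory and simulation. arXiv:1008.4246, 2010.
- G. Pólya and G. Szegő. Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *Journal für die reine und angewandte Mathematik* 165, 1931.
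- B. A. Rogozin. The distribution of the first hit for stable and asymptotically stable walks on an interval. *Theory of Probability and Its Applications* 17, 1972.
- U. Şimşekli, M. Gürbüzbalaban, T. H. Nguyen, G. Richard and L. Sagun. On the heavy-tailed theory of stochastic gradient descent for deep neural networks. arXiv:1912.00018, 2019.
- X. Wang, S. Oh and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*, 2022.
- X. Wang and C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss landscape: characterization and control. arXiv:2510.20905, 2025.
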